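# Saddle Point Seeking with Private Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** In distributed saddle point seeking, agents which share a constraint also share its Lagrange multiplier. We ask what happens if each agent instead integrates a private copy and nothing is communicated. We consider smooth convex problems with a separable, strongly convex objective and a strictly feasible point. The feedback of Dürr, Zeng and Ebenbauer converges practically, for all such problems and all positive initial copies, if and only if the graph of agents and constraints is a forest. The limit is then a Pareto point determined by the initial copies. For constraints with bounded Hessians, we give a modified feedback in which the dither synchronizes the copies. It reaches the true optimum semi-globally and practically on every graph, although its Lie bracket system can have a continuum of non-optimal equilibria. The convergence time is $O(\omega^{3/2})$ in the dither frequency $\omega$, and this order is attained.

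## 1. INTRODUCTION

Saddle point seeking, introduced in Dürr et al. [2013b], solves a convex program from measured values of the objective and the constraints. Extremum seeking loops minimize the Lagrangian, while the multipliers obey $\dot\lambda_i=\lambda_i g_i(x)$. The motivating application is a group of vehicles which want to be near their base stations and must stay near each other.

In that application, neighboring vehicles have to know the multiplier of their common constraint. But the multiplier is driven only by their distance, which both of them measure. It is therefore tempting to drop the communication link and let each vehicle integrate its own copy. Copies with equal initial values remain equal. Does the scheme still work when the copies differ, for instance after one vehicle has been restarted?

We study this question for problems of the form

$$\min_x\ f(x)=\sum_{k=1}^N f_k(X_k)\quad\text{s.t.}\quad g_i(x)\le 0,\ i=1,\dots,m, \tag{1}$$

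where $X_k$ is the position of agent $k$ and $x=(X_1,\dots,X_N)\in\mathbb R^n$.

Gradient-free primal-dual methods for coupled constraints usually rely on a coordinator or on consensus (see Krilašević and Grammatico [2021], Duan and Tang [2024]). Disagreement about multipliers is known to be a possible cause of oscillations (see Hale et al. [2017]). The closest work is Yin et al. [2026]. There, gradient dynamics without multiplier exchange are shown to converge for strongly monotone games with shared linear equality constraints. Yin [2026] analyzes projected dynamics for quadratic games. In these works the limit is a generalized Nash equilibrium which depends on the initialization, and it need not solve (1). In decentralized integral control, such a dependence is removed by leakage, which causes an offset governed by an additional parameter (see Weitenberg et al. [2019]).

We allow nonlinear inequality constraints and use no gradients. Our first result determines exactly which initial copies make the original feedback converge for every problem on a given graph: their ratios must multiply to one around every cycle. Our second result is a modified feedback which, for constraints with bounded Hessians, forgets the initial copies and approaches the solution of (1) on every graph. It has no additional parameter. The mechanism is invisible in the Lie bracket system. Indeed, we show that no continuous time-invariant or periodic law without communication can achieve exact global convergence with bounded states.

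Several ingredients have precedents. The weighted equilibria below are the normalized equilibria of Rosen [1965]. Rescaling along a tree is classical for Lotka–Volterra systems (see Hofbauer and Sigmund [1998]). The equalization of private states by common additive and multiplicative updates goes back to Chiu and Jain [1989].

Section 2 collects the tools and Section 3 contains the results. In Section 4 we return to the vehicles, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $s_+=\max\{s,0\}$, and $\mathbf 1$ for the vector of ones. The scalar coordinate $x_j$ belongs to agent $k(j)$.

For each constraint, a non-empty set $\mathcal N_i$ of agents is given. The *constraint graph* is the bipartite graph with edge set $\mathcal E=\{(i,k):k\in\mathcal N_i\}$. A problem *on this graph* is a problem (1) in which $g_i$ depends at most on the $X_k$ with $k\in\mathcal N_i$.

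### 2.2 Extremum Seeking

Consider

$$\dot z=b_0(z)+\sum_p b_p(z)\sqrt\omega\,u_p(\omega t), \tag{2}$$

where the vector fields are $C^2$ and the $u_p$ are continuous, $\tau_0$-periodic and of zero mean. Its Lie bracket system is

$$\dot{\bar z}=F(\bar z):=b_0(\bar z)+\sum_{p<q}\nu_{qp}[b_p,b_q](\bar z), \tag{3}$$

with $[b_p,b_q]=Db_q\,b_p-Db_p\,b_q$ and $\nu_{qp}=\frac1{\tau_0}\int_0^{\tau_0}u_q(\theta)\int_0^\theta u_p(s)\,ds\,d\theta$.

**Lemma 1.** Suppose the solutions of (3) starting in a compact set $K$ exist on $[0,T]$. Then there are $C,\omega_0$ such that, for all $\omega>\omega_0$ and all $t_0$, the condition $z(t_0)=\bar z(t_0)\in K$ implies $|z(t)-\bar z(t)|\le C\omega^{-1/2}$ on $[t_0,t_0+T]$.

This is the finite-horizon form, with rate, of Theorem 1 in Dürr et al. [2013a]. To obtain the rate, let $\tau=\tau_0/\omega$ and work on a compact neighborhood of the trajectories of (3). Two Picard iterations give $z(t+\tau)=z(t)+\tau F(z(t))+O(\omega^{-3/2})$, and $\bar z$ satisfies the same relation. Both solutions move by $O(\omega^{-1/2})$ within a period, so the discrete Gronwall inequality gives the bound.

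We use the following notion of practical convergence for the component $x$ of $z$. It allows the convergence time to depend on $\omega$.

**Definition 1.** System (2) **settles at $x^\circ$ from $z_0$** if its solutions with $z(0)=z_0$ are bounded on $[0,\infty)$, uniformly for all large $\omega$, and

$$\lim_{\omega\to\infty}\ \limsup_{t\to\infty}|x(t)-x^\circ|=0 .$$

It **settles from $z_0$** if this holds for some $x^\circ$.

### 2.3 Saddle Point Algorithms

Throughout the paper we assume:

- **B1** The $f_k$ are $C^2$ and strongly convex. The $g_i$ are $C^2$ and convex.
- **B2** There are $\hat x$ and $s_0>0$ with $g_i(\hat x)\le -s_0$ for all $i$.

Let $\sigma>0$ be a modulus of strong convexity of $f$. Problem (1) has a unique solution $x^*$ and a non-empty compact set of Lagrange multipliers.

We treat the original and the modified feedback together by means of two functions:

$$\varphi(s)=s,\qquad \psi(s)=0, \tag{O}$$

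$$\varphi(s)=\log(1+s),\qquad \psi(s)=s_+^3. \tag{M}$$

Only the values of $\varphi$ on $[0,\infty)$ matter, and we extend it smoothly to $\mathbb R$. With shared multipliers $\mu\in\mathbb R^m_+$ and a positive definite $\Gamma$, the saddle point algorithm is

$$\begin{aligned}\dot x&=-\Gamma\Big(\nabla f+\sum_i\big(\varphi(\mu_i)+\psi'(g_i)\big)\nabla g_i\Big),\\ \dot\mu_i&=\mu_ig_i+\psi(g_i).\end{aligned}\tag{4}$$

Case (O) is the algorithm used in Dürr et al. [2013b].

Let $\mathcal S$ be the compact set of pairs $(x^*,\mu^*)$ for which $(\varphi(\mu_i^*))_i$ is a Lagrange multiplier of (1). For $p=(x^*,\mu^*)\in\mathcal S$, let

$$\mathcal B_p=\{(x,\mu)\in\mathbb R^n\times\mathbb R^m_+:\ \mu_i>0\text{ whenever }\mu_i^*>0\}.$$

Put $\mathcal B=\bigcup_p\mathcal B_p$ in case (O) and $\mathcal B=\mathbb R^n\times\mathbb R^m_+$ in case (M). In both cases $\mathcal B$ is open relative to $\mathbb R^n\times\mathbb R^m_+$ and contains $\mathcal S$ and $\mathbb R^n\times\mathbb R^m_{++}$.

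**Lemma 2.** The solutions of (4) starting in a compact subset of $\mathcal B$ are uniformly bounded and converge uniformly to $\mathcal S$.

The proof is in Appendix A. Compactness in $\mathcal B$ matters in case (O), since solutions can stay arbitrarily long near an invariant face $\mu_i=0$.

## 3. MAIN RESULTS

Agent $k$ keeps a copy $\lambda_{ik}$ for each of its constraints. From its measurements it forms

$$L_k=f_k(X_k)+\sum_{i:\,k\in\mathcal N_i}\big(\varphi(\lambda_{ik})g_i(x)+\psi(g_i(x))\big). \tag{5}$$

The closed loop has the state $z=(e,x,\lambda)$ and reads

$$\begin{aligned}
\dot e_j&=-h_je_j+L_{k(j)},\\
\dot x_j&=c_j(L_{k(j)}-h_je_j)\sqrt{\omega_j}\cos(\omega_jt)+\alpha_j\sqrt{\omega_j}\sin(\omega_jt),\\
\dot\lambda_{ik}&=\lambda_{ik}g_i(x)+\psi(g_i(x)).
\end{aligned}\tag{6}$$

The parameters are fixed and satisfy:

- **D1** $h_j,c_j,\alpha_j>0$, and $\omega_j=a_j\omega$ with distinct positive rational numbers $a_j$.

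Case (O) with equal copies is the distributed feedback of Dürr et al. [2013b]. Since the frequencies are distinct, the Lie bracket system of (6) consists of the same equations for $e$ and $\lambda$ together with

$$\dot X_k=-\Gamma_k\nabla_{X_k}L_k. \tag{7}$$

Here $\Gamma_k$ is the block of $\Gamma=\operatorname{diag}(\alpha_jc_j/2)$ belonging to agent $k$. We refer to the whole Lie bracket system as (7) and omit the bars.

### 3.1 Main Idea

Take two scalar agents with

$$f_k=\tfrac12(x_k-1)^2,\qquad g=x_1+x_2, \tag{8}$$

so that $x^*=0$. Denote the two copies by $\lambda_1,\lambda_2$. In both (6) and (7), their ratio $v=\lambda_2/\lambda_1$ satisfies

$$\dot v=(1-v)\,\psi(g)/\lambda_1. \tag{9}$$

In case (O) the ratio is conserved. The feasible equilibrium of (7) has $x_1=-x_2=(v-1)/(v+1)$, which minimizes $vf_1+f_2$ subject to $g\le0$. Thus a mismatch acts as a reweighting of the agents. In a network, the question is whether the weights required by the different constraints are compatible.

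In case (M) the ratio moves towards one whenever the constraint is violated. This is not enough for (7), which has an equilibrium with $g=0$ for every ratio. The extremum seeking system, however, cannot rest on the boundary $g=0$. Its dither produces violations of order $\omega^{-1/2}$, and (9) suggests synchronization at a rate of order $\omega^{-3/2}$.

### 3.2 Private Multipliers in the Original Feedback

In this subsection we consider case (O). For each $r\in\mathbb R^{\mathcal E}_{++}$, the *leaf*

$$\mathcal L_r=\{(e,x,\lambda):\ \lambda_{ik}=r_{ik}\mu_i,\ \mu\in\mathbb R^m_{++}\} \tag{10}$$

is invariant for (6) and (7), and so is its closure. We use $(e,x,\mu)$ as coordinates on it. The term "almost no" refers to Lebesgue measure in these coordinates.

We call $r$ **balanced** if $r_{ik}=s_i/w_k$ on $\mathcal E$ for some positive numbers $s_i,w_k$. These equations can always be solved on a spanning forest. Hence $r$ is balanced if and only if the alternating product of the $r_{ik}$ around every cycle equals one.

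**Theorem 1.** Let B1, B2 and D1 hold, and let $r_{ik}=s_i/w_k$ be balanced. Then (6) with (O) settles from every point of $\mathcal L_r$ at the solution $x^w$ of

$$\min_x\ \sum_k w_kf_k(X_k)\quad\text{s.t.}\quad g_i(x)\le0,\ i=1,\dots,m.$$

In particular, the limit is Pareto optimal.

**Proof.** First, rescale $\mu$ so that $\lambda_{ik}=\mu_i/w_k$. Then the $(x,\mu)$-part of (7) is (4) with objective $\sum_kw_kf_k$ and gains $\Gamma_k/w_k$. Let $\mathcal S$ and $\mathcal B$ refer to this problem.

On $\mathcal S$ we have $L_k=f_k(X_k^w)$ by complementary slackness. The filters are linear and stable. By Lemma 2, the solutions of (7) from compact subsets of $\mathbb R^n\times\mathcal B$ are therefore uniformly bounded and converge uniformly to $\hat{\mathcal S}=\{e^w\}\times\mathcal S$, where $e_j^w=f_{k(j)}(X^w_{k(j)})/h_j$.

Second, we iterate Lemma 1 in the manner of Moreau and Aeyels [2000]. Let $K$ consist of the initial state and the closed $\epsilon_0$-neighborhood of $\hat{\mathcal S}$ in the closure of the leaf, with $\epsilon_0$ so small that $K\subset\mathbb R^n\times\mathcal B$. Given $\epsilon\le\epsilon_0$, choose $T$ such that all solutions of (7) from $K$ are within $\epsilon/2$ of $\hat{\mathcal S}$ after time $T$.

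For large $\omega$, Lemma 1 shows that $z(t_0)\in K$ implies $\operatorname{dist}(z(t),\hat{\mathcal S})\le\epsilon$ on $[t_0+T,t_0+2T]$. In particular, $z(t_0+T)\in K$. By induction, the distance is at most $\epsilon$ for all $t\ge T$. Lemma 1 also bounds the solution on $[0,T]$. □

For the converse we need a criterion which excludes settling at any point and on any time scale. It is proved in Appendix B.

**Lemma 3.** Consider case (O) with $f_k,g_i\in C^\infty$. Suppose that, on the closure of $\mathcal L_r$, system (7) has exactly one equilibrium $z^*$ whose $x$-component is feasible. Suppose also that the Jacobian at $z^*$, in the coordinates $(e,x,\mu)$, has an eigenvalue with positive real part. Then (6) settles from almost no point of $\mathcal L_r$.

**Theorem 2.** Let D1 hold and let $r$ be unbalanced. Then there is a problem on the given graph, with quadratic $f_k$ and affine $g_i$ satisfying B1 and B2, for which (6) with (O) settles from almost no point of $\mathcal L_r$.

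**Proof.** First, we bring a cycle into a normal form. After renumbering, there are $q\ge2$ agents and $q$ constraints such that $i,i+1\in\mathcal N_i$, with indices modulo $q$, and

$$\rho:=\Big(\prod_{i=1}^q r_{i,i+1}/r_{ii}\Big)^{1/q}\neq1 .$$

The recursion $w_{i+1}=\rho\,w_i\,r_{ii}/r_{i,i+1}$ with $w_1=1$ closes up around the cycle. After rescaling $\mu$, the leaf satisfies $\lambda_{ii}=\mu_i/w_i$ and $\lambda_{i,i+1}=\rho\mu_i/w_{i+1}$. For $k\le q$, let $y_k$ be the first coordinate of $X_k$ multiplied by $\sqrt{w_k/\gamma_k}$, where $\gamma_k$ is the corresponding entry of $\Gamma$. Then (7) gives $\dot y_k=-w_k\,\partial L_k/\partial y_k$.

Second, we define the problem. Let $Py=(y_2,\dots,y_q,-y_1)$ and

$$A=I-P,\qquad B=I-\rho P.$$

The matrix $P$ is orthogonal and its eigenvalues are the roots of $\zeta^q=-1$. Hence $A$ is invertible. For a parameter $\theta>0$ and $i,k\le q$, put

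$$g_i=(Ay)_i,\qquad f_k=\frac1{w_k}\Big(\frac\theta2y_k^2-(B^\top\mathbf 1)_ky_k\Big).$$

Every remaining coordinate enters the cost of its agent through its square, and every remaining constraint is $g_i\equiv-1$. Then B1 and B2 hold. The remaining coordinates and multipliers decouple in (7) and vanish at any equilibrium. With $\mu=(\mu_1,\dots,\mu_q)$, we are left with the filters and

$$\dot y=-\theta y-B^\top(\mu-\mathbf 1),\qquad \dot\mu=\operatorname{diag}(\mu)Ay. \tag{11}$$

Third, we verify the assumptions of Lemma 3. The matrix

$$Q=AB^\top=(1+\rho)I-P-\rho P^\top$$

has the positive definite symmetric part $\frac{1+\rho}2AA^\top$. At a feasible equilibrium we have $Ay\le0$ and $\mu^\top Ay=0$, so

$$0\le\theta(\mu-\mathbf 1)^\top Ay=-(\mu-\mathbf 1)^\top Q(\mu-\mathbf 1).$$

Thus $(y,\mu)=(0,\mathbf 1)$ is the only feasible equilibrium, and it determines $e$.

The eigenvalues of the linearization of (11) are the roots of $s^2+\theta s+\vartheta=0$, where $\vartheta$ ranges over the eigenvalues of $Q$. For $\zeta=\exp(\mathrm i\pi/q)$, the eigenvalue $\vartheta=1+\rho-\zeta-\rho\bar\zeta$ has imaginary part $(\rho-1)\sin(\pi/q)\ne0$. Hence one of the numbers $\pm\sqrt{-\vartheta}$ has positive real part. By continuity, there is a root with positive real part for all small $\theta>0$, and Lemma 3 applies. □

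Every $r$ is balanced precisely when there is no cycle, which gives the following characterization.

**Corollary 1.** Let D1 hold. System (6) with (O) settles for all problems on the graph satisfying B1 and B2, and from all initial states with positive copies, if and only if the constraint graph is a forest.

### 3.3 Synchronization by the Dither

Even on a forest, the original feedback generally misses $x^*$. Before turning to (M), we show that exact convergence is too much to ask for. The argument combines the agents of two different problems, in the spirit of the impossibility results for uncoupled dynamics in Hart and Mas-Colell [2003].

Replace $f_k$ in (8) by $\beta_kf_k$, where $\beta_k\in\{1,2\}$ is known only to agent $k$. Consider any law

$$\tfrac{d}{dt}(x_k,\xi_k)=F_k(t,x,\xi_k,\beta_k),\qquad k=1,2, \tag{12}$$

with private states $\xi_k\in Z_k\subseteq\mathbb R^{d_k}$. Both agents may even observe all of $x$.

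**Theorem 3.** Let the $F_k$ be continuous and periodic in $t$ with a common period. It is impossible that, for every $\beta$ and every initial state, all solutions of (12) remain in compact subsets of the state space and satisfy $x(t)\to x^*$.

**Proof.** Suppose the contrary. For $\beta=(1,1)$ and $\beta=(2,2)$ we have $x^*=0$. In each of these cases, shift a solution by multiples of the period and apply the Arzelà–Ascoli theorem. This gives solutions with $x\equiv0$ and private states $(\xi_1,\xi_2)$ and $(\xi_1',\xi_2')$, respectively. Then $x\equiv0$ with $(\xi_1,\xi_2')$ is a solution for $\beta=(1,2)$. But in that case $x^*=(-\frac13,\frac13)$. □

Both (6) and (7) have the form (12). So we can only expect practical convergence for (6), and we cannot derive it from global convergence of (7). We need one more assumption, which holds for affine constraints and for bounds on squared distances:

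- **B3** The Hessians of the $g_i$ are bounded on $\mathbb R^n$.

**Theorem 4.** Let B1–B3 and D1 hold, and consider (6) with (M) on an arbitrary constraint graph. Let $K_0$ be a compact set of initial states with positive copies. Then there are $M,\kappa,\omega_0>0$ such that, for $\omega>\omega_0$, every solution with $z(0)\in K_0$ satisfies $|z(t)|\le M$ for $t\geq0$ and

$$|\lambda_{ik}(t)-\lambda_{il}(t)|\le M\exp(-\kappa\,\omega^{-3/2}t),\qquad t\ge1,\ \ k,l\in\mathcal N_i. \tag{13}$$

Moreover, for every $\epsilon>0$ there are $C_\epsilon,\omega_\epsilon$ such that these solutions satisfy

$$|x(t)-x^*|\le\epsilon\qquad\text{for }\omega>\omega_\epsilon,\ \ t\ge C_\epsilon\,\omega^{3/2}. \tag{14}$$

In particular, (6) settles at $x^*$ from every initial state with positive copies.

**Proof.** We establish boundedness, excitation of the constraints, synchronization and convergence, in this order. Constants denoted by $C$ do not depend on $\omega$ or $t$.

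*Boundedness.* Choose $R\ge1$ such that the copies in $K_0$ lie in the cone

$$\mathcal I_R=\{\lambda\ge0:\ \lambda_{ik}\le R\lambda_{il}\text{ for all }i\text{ and }k,l\in\mathcal N_i\}.$$

Both $u=\lambda_{ik}$ and $u=R\lambda_{il}-\lambda_{ik}$ satisfy $\dot u\ge g_iu$. Hence $\mathcal I_R$ is positively invariant for (6) and (7), and positive copies stay positive. On $\mathcal I_R$ we have $|\varphi(\lambda_{ik})-\varphi(\lambda_{il})|\le\log R$. This is the purpose of the logarithm.

For each $i$, select one copy and call it $\mu_i$. The function

$$W=\tfrac12(x-\hat x)^\top\Gamma^{-1}(x-\hat x)+\sum_i\int_0^{\mu_i}\frac{\varphi(s)}s\,ds$$

has compact sublevel sets in $\mathbb R^n\times\mathcal I_R$. We use convexity, B2, $\varphi(s)\le s$ and $s\psi'(s)=3\psi(s)$. Along (7) they give

$$\dot W\le f(\hat x)-f(x)-s_0\sum_i\varphi(\mu_i)-2\sum_i\psi(g_i)+\log R\,|x-\hat x|\sum_i|\nabla g_i|. \tag{15}$$

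If $H$ bounds the Hessian of $g_i$, then (see Theorem 2.1.5 in Nesterov [2004])

$$|\nabla g_i(x)-\nabla g_i(\hat x)|^2\le2H\big(g_i(x)-g_i(\hat x)-\nabla g_i(\hat x)^\top(x-\hat x)\big).$$

By Young's inequality, the last term of (15) is therefore at most

$$\tfrac\sigma4|x-\hat x|^2+C\Big(1+|x-\hat x|+\sum_i(g_i)_+\Big).$$

Since $f$ is strongly convex and $Cs_+-2s_+^3$ is bounded above, we obtain

$$\dot W\le C-\tfrac\sigma8|x-\hat x|^2-s_0\sum_i\varphi(\mu_i).$$

Thus there is $W_0$ such that $\dot W\le-1$ whenever $W\ge W_0$.

Choose $W_1\ge W_0+1$ with $W\le W_1$ on $K_0$. Let $E$ bound all $|L_k|$ on $\{W\le W_1+1\}$ and all $|h_je_j|$ on $K_0$. Define the compact sets

$$K(a)=\{z:\ \lambda\in\mathcal I_R,\ W\le a,\ |h_je_j|\le E\text{ for all }j\}.$$

A solution of (7) from $K(W_1)$ keeps $W\le W_1$ and has $W\le W_1-1$ after one time unit. By Lemma 1, for large $\omega$ a solution of (6) from $K(W_1)$ has $W\le W_1+1$ during one time unit and $W\le W_1$ at its end. Meanwhile, the filter equation preserves $|h_je_j|\le E$. By induction, all solutions from $K_0$ remain in $K:=K(W_1+1)$. Let $M$ bound $|z|$ on $K$.

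*Excitation.* Let $\tau=\tau_0/\omega$ be a common period of the dithers. We claim that there is $a>0$ such that, for large $\omega$ and all $i$ and $t\ge0$,

$$\frac1\tau\int_t^{t+\tau}|g_i(x(s))|\,ds\ge a\,\omega^{-1/2}. \tag{16}$$

On $[t,t+\tau]$ we have $z(s)-z(t)=O(\omega^{-1/2})$, uniformly on $K$. So the left side of (16) is at least $|g_i(x(t))|-C\omega^{-1/2}$.

For a second bound, let $\eta_j$ be the value of $L_{k(j)}-h_je_j$ at time $t$. Freezing the state at time $t$ in the expression for $\frac d{ds}g_i(x(s))$ causes an error $O(1)$. Integration gives

$$g_i(x(s))=\text{const}+\sum_j\frac{\partial_jg_i(x(t))}{\sqrt{\omega_j}}\big(c_j\eta_j\sin\omega_js-\alpha_j\cos\omega_js\big)+O(\omega^{-1}).$$

Multiply by $\cos\omega_js$ and average over the period. As the frequencies are distinct, the left side of (16) is at least

$$\frac{\alpha_j|\partial_jg_i(x(t))|}{2\sqrt{\omega_j}}-C\omega^{-1}\qquad\text{for every }j.$$

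A point with $g_i=0$ and $\nabla g_i=0$ would minimize $g_i$, contrary to B2. Hence $|g_i|+|\nabla g_i|$ has a positive minimum on $K$, and one of the two bounds yields (16).

*Synchronization.* Put $b=a\omega^{-1/2}/8$ and let $t\ge1\ge\tau$. By (16), $\int_0^t|g_i|\ge4bt$. Let $\lambda_{ik}(0)>\lambda_{il}(0)$ and $\delta=\lambda_{ik}-\lambda_{il}$. Along (6) we have exactly

$$\frac d{dt}\log\delta=g_i,\qquad \frac d{dt}\log\frac{\delta}{\lambda_{ik}}=-\frac{\psi(g_i)}{\lambda_{ik}}\le-\frac{\psi(g_i)}M.$$

If $\int_0^t(g_i)_+\le bt$, then $\int_0^tg_i\le-2bt$, and the first identity gives $\delta(t)\le M\exp(-2bt)$. Otherwise, Jensen's inequality gives $\int_0^t\psi(g_i)\ge b^3t$. Since $\delta(0)\le\lambda_{ik}(0)$, the second identity then gives $\delta(t)\le M\exp(-b^3t/M)$. For $\omega\ge1$, both cases imply (13).

*Convergence.* On the invariant set where all copies of each multiplier agree, the $(x,\lambda)$-part of (7) is (4). By Lemma 2 there is $T$ such that every solution of (7) from $K$ with equal copies has $|x(T)-x^*|\le\epsilon/3$. By compactness and continuous dependence, there is $\delta_0>0$ such that $|x(T)-x^*|\le\epsilon/2$ for every solution of (7) from $K$ whose copies initially differ by at most $\delta_0$. Neither $T$ nor $\delta_0$ depends on $\omega$.

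By (13), the copies in (6) differ by at most $\delta_0$ for all $t\ge C\omega^{3/2}$, where $C$ depends on $\delta_0$. For each such $t$, Lemma 1 on $[t,t+T]$ gives $|x(t+T)-x^*|\le\epsilon$, provided $\omega$ is large. This proves (14). □

The time scale in (14) cannot be improved for this feedback.

**Proposition 1.** Consider (8) with (M) and $\Gamma=I$. There are an initial state with positive copies and constants $\epsilon,\kappa'>0$ such that, for all large $\omega$, the solution of (6) satisfies $|x(t)-x^*|\ge\epsilon$ on $[0,\kappa'\omega^{3/2}]$.

**Proof.** For each ratio $v>0$, system (7) has an equilibrium $z_v$ with $\varphi(\lambda_1)+\varphi(v\lambda_1)=2$ and $x_k=1-\varphi(\lambda_k)$. It depends smoothly on $v$, and its $x$-component differs from $x^*$ for $v\ne1$.

Use the coordinates $(v,y)$, where $y$ is the deviation of $(e,x,\log\lambda_1)$ from its value at $z_v$. Near $z_2$, equation (9) gives $\dot v=O(|y|^3)$ for both (6) and (7). For (7) we also have $\dot y=J(v)y+O(|y|^2)$, where $J(v)$ has the Hurwitz characteristic polynomial

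$$(s+h_1)(s+h_2)(s+1)\Big(s^2+s+\frac{\lambda_1}{1+\lambda_1}+\frac{\lambda_2}{1+\lambda_2}\Big).$$

Hence there are $T$ and a neighborhood of $z_2$ from which the solutions of (7) satisfy $|y(t)|\le C|y(0)|$ on $[0,T]$ and $|y(T)|\le\frac12|y(0)|$.

Start (6) at $z_2$. While the solution is in this neighborhood, Lemma 1 gives $|y(t+T)|\le\frac12|y(t)|+C\omega^{-1/2}$. Therefore $y=O(\omega^{-1/2})$ and $|v(t)-2|\le C\omega^{-3/2}t$. For small $\kappa'$, the solution thus stays in any prescribed neighborhood of $z_2$ up to time $\kappa'\omega^{3/2}$. □

## 4. DISTRIBUTED OPTIMIZATION EXAMPLE

The example in Dürr et al. [2013b] has three planar agents with costs $f_k=|X_k-X_k^0|^2$, where $X_k^0$ is a base station. Its constraints are $g_k=|X_k-X_{k+1}|^2-d_k$ with $d_k>0$, $k=1,2$. The constraint graph is a path. By Theorem 1, the original feedback with private copies settles at the minimizer of

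$$\frac{\lambda_{12}(0)}{\lambda_{11}(0)}f_1+f_2+\frac{\lambda_{22}(0)}{\lambda_{23}(0)}f_3$$

subject to the constraints. An agent which starts with a smaller copy gains a permanent advantage.

We now add a distance constraint between agents 3 and 1. Identify the plane with $\mathbb C$, take indices modulo 3, and let $\zeta=\exp(2\pi\mathrm i/3)$. For a length scale $D>0$, choose

$$X_k^0=2D\zeta^k,\quad d_k=3D^2,\quad \Gamma=\gamma I,\quad r_{kk}=1,\quad r_{k,k+1}=\rho .$$

**Proposition 2.** For every $\rho\neq1$ sufficiently close to one and all sufficiently large $D$, system (6) with (O) settles from almost no point of $\mathcal L_r$.

**Proof.** With $Y_k=X_k/D$ and $\Delta_k=Y_k-Y_{k+1}$, system (7) gives

$$\begin{aligned}\dot Y_k&=-2\gamma\big(Y_k-2\zeta^k+\mu_k\Delta_k-\rho\mu_{k-1}\Delta_{k-1}\big),\\ \dot\mu_k&=D^2\mu_k(|\Delta_k|^2-3).\end{aligned}\tag{17}$$

The equilibria do not depend on $D$. Let $\chi=1-\zeta+\rho(1-\bar\zeta)$, and let $\bar\mu>0$ solve $|1+\bar\mu\chi|=2$. Then $\mu_k=\bar\mu$, $Y_k=2\zeta^k/(1+\bar\mu\chi)$ is a feasible equilibrium.

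First, we show that it is the only one for $\rho$ near one. At any equilibrium, $Y_k$ is a convex combination of its neighbors and of $2\zeta^k$, with positive weight on the latter. Hence $|Y_k|\le2$.

Consider feasible equilibria along a sequence $\rho\to1$. If $\mu$ were unbounded, a limit $\hat\mu$ of $\mu/|\mu|$ would satisfy $\sum\hat\mu_k\nabla g_k=0$ and $\sum\hat\mu_kg_k=0$ at some point, contrary to B2. So these equilibria accumulate only at Karush–Kuhn–Tucker pairs. There is just one such pair, $Y_k=\zeta^k$, $\mu_k=1/3$, because the three constraint gradients are independent there. Its multipliers are positive and the Hessian of the Lagrangian is positive definite. The implicit function theorem now gives uniqueness.

Second, we linearize (17). Divide the $\mu$-deviations by $D$, and then divide the Jacobian by $D$. As $D\to\infty$, the result tends to $\left[\begin{smallmatrix}0&G_1\\G_2&0\end{smallmatrix}\right]$, where

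$$(G_1\nu)_k=-2\gamma(\nu_k\Delta_k-\rho\nu_{k-1}\Delta_{k-1}),\qquad (G_2u)_k=2\bar\mu\langle\Delta_k,u_k-u_{k+1}\rangle .$$

Since $|\Delta_k|^2=3$ and $\langle\Delta_k,\Delta_{k\pm1}\rangle=-\frac32$, we get

$$(G_2G_1\nu)_k=-6\gamma\bar\mu\big(2(1+\rho)\nu_k+\nu_{k+1}+\rho\nu_{k-1}\big).$$

This circulant matrix has the non-real eigenvalue $-6\gamma\bar\mu(2+2\rho+\zeta+\rho\bar\zeta)$. Both of its square roots are eigenvalues of the limit matrix, and one has positive real part. Hence Lemma 3 applies for large $D$. □

Thus one additional constraint allows an arbitrarily small mismatch to prevent a sufficiently large formation from settling. Both the path and the triangle satisfy B1–B3. With (M), both settle at the true optimum from all positive initial copies.

## 5. SUMMARY AND OUTLOOK

For separable, strongly convex and strictly feasible problems, we determined when saddle point seeking tolerates private multipliers. Balanced copies lead to a Pareto point, and every unbalanced choice of ratios fails for some quadratic program. For constraints with bounded Hessians, a logarithm and a cubic term let the dither synchronize the copies on any graph. The optimum is then reached practically in time $O(\omega^{3/2})$, and this order is sharp for the proposed feedback.

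Our analysis assumes that neighbors measure the same value of their common constraint. Unequal sensor errors remain to be studied, as do linear programs and agents with more complex dynamics.

## Appendix A. PROOF OF LEMMA 2

For $p=(x^*,\mu^*)\in\mathcal S$, we adapt the Lyapunov function of Dürr et al. [2013b] and set

$$V_p=\tfrac12(x-x^*)^\top\Gamma^{-1}(x-x^*)+\sum_i\int_{\mu_i^*}^{\mu_i}\frac{\varphi(s)-\varphi(\mu_i^*)}{s}\,ds .$$

On $\mathcal B_p$ this function is $C^1$, is positive except at $p$, and has compact sublevel sets. Moreover, $\partial V_p/\partial\mu_i\le1$. By convexity and $g_i(x^*)\le0$,

$$\dot V_p\le f(x^*)-f(x)-\sum_i\varphi(\mu_i^*)g_i-\sum_i\big(g_i\psi'(g_i)-\psi(g_i)\big)\le-\frac\sigma2|x-x^*|^2.$$

The last step uses that $f+\sum_i\varphi(\mu_i^*)g_i$ attains its minimum $f(x^*)$ at $x^*$. So $p$ is Lyapunov stable, solutions in $\mathcal B_p$ are bounded, and $x(t)\to x^*$ by Barbalat's lemma.

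If $g_i(x^*)<0$, it follows that $\mu_i(t)\to0$. On the invariant limit set we have $\dot x=0$, which is the stationarity condition because $\psi'(g_i(x^*))=0$. Hence the limit set lies in $\mathcal S$. Since each point of $\mathcal S$ is stable, the solution converges to one of them.

In case (M), consider an arbitrary initial state. If $\mu_i$ vanishes identically along the solution, then $g_i(x(t))\le0$ throughout, and index $i$ drops out of (4). All other $\mu_i$ become and remain positive. The argument above applies to the problem without the dropped constraints. The resulting limit also satisfies these constraints, so it belongs to $\mathcal S$.

Thus every solution in $\mathcal B$ converges to a stable point of $\mathcal S$. By continuous dependence, for given $\epsilon>0$ each initial state has a neighborhood whose solutions are uniformly bounded and stay within $\epsilon$ of $\mathcal S$ after a common time. A finite covering completes the proof. □

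## Appendix B. PROOF OF LEMMA 3

We write $z=(e,x,\mu)$. In these coordinates, (6) and (7) are smooth on all of $\mathbb R^{2n+m}$.

*Settling solutions approach $z^*$.* Suppose (6) settles at $x^\circ$ from $z_0\in\mathcal L_r$. Since $\mu_i(t)=\mu_i(0)\exp\int_0^tg_i$ is bounded, we have $g_i(x^\circ)\le0$. If $g_i(x^\circ)<0$, then $\mu_i(t)\to0$ for all large $\omega$. Consequently, $\limsup_t|L_k-f_k(X_k^\circ)|$ tends to zero as $\omega\to\infty$. The same then holds for $\limsup_t|h_je_j-L_{k(j)}|$.

Let $\omega_\nu\to\infty$, let $z_\nu$ be a limit point of the solution with frequency $\omega_\nu$, and suppose $z_\nu\to z^\circ$. By the preceding paragraph, $\dot e$ and $\dot\mu$ vanish at $z^\circ$. Choose times $t_\nu$ such that the corresponding solutions satisfy $z(t_\nu)\to z^\circ$ and $\sup_{t\ge t_\nu}|x(t)-x^\circ|\to0$. By Lemma 1, the solution of (7) through $z^\circ$ has $x\equiv x^\circ$ on a short interval. So $z^\circ$ is a feasible equilibrium, and $z^\circ=z^*$. By the uniform bound in Definition 1, we conclude that

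$$\lim_{\omega\to\infty}\limsup_{t\to\infty}|z(t)-z^*|=0. \tag{B.1}$$

*Almost no solution stays near $z^*$.* We use the standard cone argument. Let $J$ be the Jacobian at $z^*$. Split the space into the invariant subspace $E^u\ne\{0\}$ of the eigenvalues with positive real part and the invariant complement $E^c$. Choose norms on them and numbers $a>b>1$ such that $\exp(J)$ expands $E^u$ by at least $a$ and has norm at most $b$ on $E^c$. Use the maximum of the two norms, and put $\eta=(a-b)/2$.

Let $\Phi_p$ be the solution map of (6) from time $p$ to time $p+1$. System (6) together with its variational equation is again of the form (2). Its Lie bracket system is (7) together with its variational equation, because tangent lifts commute with Lie brackets. By Lemma 1, there is a closed ball $U$ around $z^*$ on which $\|D\Phi_p-\exp(J)\|\le\eta$ for all $p$ and all large $\omega$.

Take two points of $U$ whose difference $d=d^u+d^c$ satisfies $\|d^u\|\ge\|d^c\|$. The difference $\tilde d$ of their images satisfies

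$$\|\tilde d^u\|\ge(a-\eta)\|d^u\|=(b+\eta)\|d^u\|\ge\|\tilde d^c\|.$$

Since $a-\eta>1$, two distinct points of this kind cannot both remain in $U$ forever. Let $\mathcal C_{\omega,p}$ be the closed set of states at time $p$ whose solutions lie in $U$ at all integer times from $p$ on. It meets every translate of $E^u$ in at most one point. By Fubini's theorem it is a null set. Its preimage at time zero is also null, since solution maps are diffeomorphisms between open sets.

By (B.1), every initial state from which (6) settles lies in one of these preimages for some large integers $\omega$ and $p$. Their countable union is a null set. □

## REFERENCES

D.-M. Chiu and R. Jain. Analysis of the increase and decrease algorithms for congestion avoidance in computer networks. *Computer Networks and ISDN Systems*, 17(1):1–14, 1989.

Y. Duan and Y. Tang. Zeroth-order feedback optimization in multi-agent systems: Tackling coupled constraints. arXiv:2410.12647, 2024.

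H. B. Dürr, M. S. Stanković, C. Ebenbauer, and K. H. Johansson. Lie bracket approximation of extremum seeking systems. *Automatica*, 49(6):1538–1552, 2013a.

H. B. Dürr, C. Zeng, and C. Ebenbauer. Saddle point seeking for convex optimization problems. In *Proceedings of the 9th IFAC Symposium on Nonlinear Control Systems*, 2013b.

M. T. Hale, A. Nedić, and M. Egerstedt. Asynchronous multiagent primal-dual optimization. *IEEE Transactions on Automatic Control*, 62(9), 2017. arXiv:1606.01993.

S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 93(5):1830–1836, 2003.

J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

S. Krilašević and S. Grammatico. Learning generalized Nash equilibria in multi-agent dynamical systems via extremum seeking control. *Automatica*, 133:109846, 2021.

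L. Moreau and D. Aeyels. Practical stability and stabilization. *IEEE Transactions on Automatic Control*, 45(8):1554–1558, 2000.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

J. B. Rosen. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*, 33(3):520–534, 1965.

E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis, and F. Dörfler. Robust decentralized secondary frequency control in power systems: Merits and tradeoffs. *IEEE Transactions on Automatic Control*, 64(10), 2019.

S.-A. Yin. Input-to-state stability framework for fully distributed primal-dual dynamics for quadratic GNEPs without multiplier consensus. arXiv:2609.06983, 2026.

S.-A. Yin, M. Hong, and N. Elia. Fully distributed GNE algorithms for multi-robot placement without consensus on multipliers. arXiv:2608.29388, 2026.
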